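\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\cW}{\mathcal W}
\newcommand{\ba}{\mathbf a}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Hel}{d_{\mathrm{H}}}

\title{Control of Linear Latent Systems with Convex Costs Takes\\ Exponentially Many Episodes in the Worst Case and\\ Polynomially Many under Smooth Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning controllable embedding (LCE) methods control a system from high-dimensional observations by searching for a latent space in which the dynamics are close to linear. We ask whether the existence of such a space makes control learnable. We consider episodes of length $H$, rewards that can be read from the observation and action, and a finite class $\cM$ of encoder--dynamics--decoder models that contains the true one. We first show that the answer is no. There is a known, stable, linear latent system with bounded i.i.d.\ noise and a known convex cost for which every algorithm needs $e^{\Omega(H)}$ episodes to come within $1/4$ of the optimal return. Its state is exactly recoverable from each observation, and its dimensions and $\log|\cM|$ are polynomial in $H$. We then show that a small smooth perturbation of the state removes this obstacle. For models with additive control and smooth additive noise, and for Lipschitz rewards, we bound the global suboptimality of the soft-optimal policy of a model ensemble. The bound consists of the non-concavity of the return, an entropy bias, and a prediction loss on the states that this policy visits. For linear dynamics and convex costs, interleaving representation learning and control then finds a near-optimal policy from polynomially many episodes, without optimism or a coverage assumption. This guarantee concerns samples, not computation.
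\end{abstract}

\section{Introduction}

Linear systems with convex costs are among the best understood problems in control. They include the linear quadratic regulator (LQR), tracking under general norms, and model predictive control with convex penalties. When a controller sees images instead of states, this structure is hidden. It is natural to try to recover it by learning a representation.

This is the aim of \emph{learning controllable embedding} (LCE). E2C \citep{watter} learns a latent space with locally linear dynamics, and PCC \citep{levine} trains one with prediction, consistency, and curvature losses. CARL \citep{cui} evaluates these losses under the current policy and alternates between minimizing them and running soft actor-critic (SAC) \citep{haarnoja} in the learned model. Its analysis compares two consecutive policies, and leaves two basic questions open. \textbf{First}, suppose that the ideal embedding exists and belongs to the model class, so that the losses can be made zero and the latent control problem is convex. Can a near-optimal policy then be learned from a reasonable amount of data? \textbf{Second}, when is it enough to interleave representation learning and control, with no mechanism for directed exploration?

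The closest earlier result is that of \citet{mhammedi}. They learn LQR from nonlinear observations with polynomially many samples, for stable and controllable systems with non-degenerate Gaussian noise, and they name the relaxation of the Gaussian assumption as an important direction. \citet{tian} treat quadratic costs with linear observations. The guarantees of \citet{dean} for nonparametric perception maps, and of \citet{song} for Lipschitz latent dynamics, are exponential in a latent dimension. \citet{amortila} need a bound on latent pushforward coverability, which can be exponentially large even for linear systems. The last two works also prove that rich observations can make an easy latent problem hard. Their hard instances are combinatorial, and do not address the linear and convex problems that LCE tries to produce.

In this paper, we answer the first question negatively. Theorem~\ref{thm:lower} gives a linear latent system with a convex cost for which learning takes exponentially many episodes, although everything except the map between states and observations is known. To our knowledge, this is the first such lower bound for linear dynamics with an exactly recoverable state. We then answer the second question for systems whose noise is smooth in the directions that actions can move the state. Theorem~\ref{thm:global} turns an on-policy prediction loss into a bound on global suboptimality, with no distribution mismatch coefficient of the kind used by \citet{kakade}. Corollary~\ref{cor:online} deduces polynomial sample complexity for an idealized online variant of CARL, given a finite class that contains the true model. The two results form a smoothed analysis in the spirit of \citet{spielman}: convex control from rich observations is exponentially hard, and becomes statistically tractable when the state is perturbed by noise of inverse-polynomial size.

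\section{Problem Formulation}
\label{sec:setup}

We consider episodes of $H\ge2$ steps. The action set $\cA\subset\R^m$ is compact and convex with non-empty interior. The observation space $\cX$ is a standard Borel space, and all maps are measurable. A \emph{model} $M=(E,F,D)$ consists of an encoder $E_h:\cX\to\R^n$, latent dynamics $F$ of the form
\begin{equation}
s_{h+1}=f_h(s_h)+B_ha_h+\xi_h,
\label{eq:dyn}
\end{equation}
and a decoder $D_h$ that emits an observation $x_h\sim D_h(\cdot|s_h)$. The initial state $s_1$ and the noises $\xi_h$ are independent. We require exact reconstruction: for every $s$, we have $E_h(x)=s$ for $D_h(\cdot|s)$-almost every $x$. The model is \emph{linear} if $f_h(s)=A_hs$. It induces the observation kernel $P^M_h(\cdot|x,a)=(D\circ F\circ E)(\cdot|x,a)$.

The true system is such a model, and we write $P_h$ for its kernel. As in \citet{cui}, the reward is specified in the observation space. It is a known function $r_h(x,a)\ge0$ with $\sum_h\sup r_h\le1$. It is compatible with a latent reward: $r_h(x,\cdot)=\bar r_h(s,\cdot)$ almost surely when the true decoder emits $x$ from $s$. An unknown state reward that is revealed to the agent is covered by making it a coordinate of $x$. We maximize rewards, so a convex cost means a concave $\bar r_h$.

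A policy $\mu$ chooses actions from past and current observations. Its expected return is $J(\mu)\in[0,1]$, and $J^*=\sup_\mu J(\mu)$. A learning algorithm is given a finite class $\cM$ that contains the true system. It runs $N$ episodes and outputs a policy $\hat\mu$.

We write $\TV$ for total variation distance and $\Hel^2(p,p')=\int(\sqrt{dp}-\sqrt{dp'})^2$ for squared Hellinger distance, so that $\TV\le\Hel$. The distance between two random variables means the distance between their laws.

\section{A Lower Bound for Linear Latent Dynamics}
\label{sec:lower}

Our first theorem shows that a perfect embedding can exist and still be out of reach. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}
\label{thm:lower}
For every integer $k\ge1$, there is a class $\cM$ with $H=2k+1$, $m=O(k^2)$, $n=O(k^3)$, and $\log|\cM|=O(k^2\log 2k)$ that has the following properties.
\begin{enumerate}
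\item All models have the same latent dynamics $s_{h+1}=As_h+Ba_h+\xi_h$. The matrix $A$ is nilpotent, $\|A\|=\|B\|=1$, the noise is i.i.d., and the states lie in $[0,1]^n$.
\item All models have the same latent reward, which is concave and piecewise linear on the convex hull of the reachable states. A linear state feedback attains $J^*=1$.
\item Every decoder is deterministic and is exactly inverted by its encoder.
\end{enumerate}
For every algorithm that uses $N$ episodes, there is a true system in $\cM$ for which
\[
\E\big[J^*-J(\hat\mu)\big]\ \ge\ \tfrac12-\tfrac12(N+1)\,e^{-k/16}.
\]
\end{theorem}

\paragraph{The latent problem.} The task is to track random targets. An action $a=(b,u^0,\dots,u^{8k-1})$ consists of a number $b\in[0,1]$ and $8k$ vectors in the simplex $\{u\in\R_+^{32k}:\|u\|_1\le1\}$. A target $w=(c,e^0,\dots,e^{8k-1})$ consists of a number $c\in[0,1)$ and $8k$ standard basis vectors of $\R^{32k}$. Let $\cW\subset\cA$ be the set of targets. Before each action $a_t$, a target $w_t$ is drawn uniformly from $\cW$. The state is a shift register that holds all targets and actions so far.

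A score starts at $v_0=2k$ and is updated in $k$ rounds of two steps. With the levels $\ell_{ij}=k-(i-1)j/(8k)$, round $i$ is
\begin{align}
v_{2i-1}&=\min\Big\{v_{2i-2},\ \min_{0\le j<8k}\Big[\ell_{ij}+2k\big(1-\|(e^j_{2i-1}-u^j_{2i-1})_+\|_1\big)\Big]\Big\},\label{eq:gate}\\
v_{2i}&=v_{2i-1}-|b_{2i}-c_{2i}|.\label{eq:track}
\end{align}
The only reward is $v_{2k}/(2k)$, paid at step $H$. We call the $j$th bracket in \eqref{eq:gate} a \emph{gate}. It equals $\ell_{ij}+2k\langle u^j,e^j\rangle$, so an agent that misses $e^j$ has its score cut to about $\ell_{ij}$. Playing $a_t=w_t$ keeps the score at $2k$.

\paragraph{The observations.} The agent sees \emph{displayed} targets $o_t$, which are related to the true ones by a bijection that depends on the history and on a secret key. Let $\bar v_t$ be the score computed from the displayed targets and the lower starting value $\bar v_0=k$. The bijections keep the gap $g_t=v_t-\bar v_t$ non-negative and use two mechanisms to close it.

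\textbf{(I)} In step \eqref{eq:gate}, every gate whose level is at least $\bar v$ has its target encrypted. These gates cannot affect $\bar v$. An agent without the key is likely to miss the lowest of them, which brings the true score to within $1/4$ of $\bar v$.

\textbf{(II)} In step \eqref{eq:track}, the true target is placed at distance $g$ from the displayed one, on a side chosen by the key. If the action lies on the other side, the true score loses exactly $g$ more than $\bar v$ does. The gap becomes zero and stays zero. Otherwise the gap at most doubles, and the next round tries again.

Each round closes the gap with constant probability, much as two ordered copies of a monotone Markov chain coalesce \citep{propp}. The key is therefore hidden as in a combination lock \citep{krishnamurthy}, although the latent problem is convex.

The construction also shows how a control-aware loss can mislead. Consider the model that takes the displayed targets at face value and pays $\bar v_{2k}/(2k)$. It reconstructs exactly, has linear dynamics and a concave reward, and predicts everything but the final reward perfectly. Under any policy chosen independently of a uniformly random key, it also predicts that reward exactly with probability at least $1-e^{-k/16}$. Yet it puts the optimal return at $1/2$.

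\section{CARL under Smooth Noise}
\label{sec:upper}

In the hard system, past actions are stored without noise. We now suppose that the noise blurs every small effect of the actions.

Let $\omega=(s_1,\xi_1,\dots,\xi_{H-1})$. For an action sequence $\ba$, let $s_h(\ba)$ be the true state that $\ba$ produces under $\omega$. Define $y_h(\ba)=f_h(s_h(\ba))+B_ha_h$ and $R(\ba)=\sum_h\bar r_h(s_h(\ba),a_h)$, and write $\ba^\eta=(1-\eta)\ba+\eta\ba'$. We assume that there are $\Lambda\ge1$ and $\kappa\ge0$ such that the following hold for almost every $\omega$, all $\ba,\ba'\in\cA^H$, and all $\eta\in[0,1]$.
\begin{description}
\item[(A1) Smooth noise.] $\Hel\big(y_h(\ba^\eta)+\xi,\ y_h(\ba)+\xi\big)\le\eta\Lambda$ for $h<H$, where $\xi$ is a fresh copy of $\xi_h$.
\item[(A2) Lipschitz reward.] $|\bar r_h(s_h(\ba^\eta),a_h^\eta)-\bar r_h(s_h(\ba),a_h)|\le\eta\Lambda$ for $h\le H$.
\item[(A3) Nearly concave return.] $R(\ba^\eta)\ge(1-\eta)R(\ba)+\eta R(\ba')-\eta K(\omega)$, where $\E K(\omega)\le\kappa$.
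\end{description}
We call a model \emph{admissible} if its own $B_h$ and $\xi_h$ satisfy $\Hel(\eta B_h(a'-a)+\xi_h,\xi_h)\le\eta\Lambda$ for all $h,a,a',\eta$. The true system is admissible by (A1), so other models can be deleted from $\cM$.

For linear dynamics and concave rewards, (A3) holds with $\kappa=0$. Assumption (A1) holds for linear dynamics with \emph{arbitrary} noise, once an independent smooth perturbation of scale $\sigma$ is added to it. In that case we can take $\Lambda=\max\{1,2G\rho,2\rho/\sigma\}$. Here $G$ is the Lipschitz constant of the rewards, and $\rho$ bounds both the diameter of $\cA$ and the distance by which a change of actions can move the state. Appendix~\ref{app:online} verifies this for a Gaussian perturbation and for a bounded one.

Our controller is the exact solution of the SAC objective in an ensemble of models, one of which is drawn at each step, as in \citet{janner}. Let $q$ be a distribution on finitely many admissible models, and set $\bar P_h=\sum_Mq(M)P^M_h$. Let $\lambda$ be the uniform distribution on $\cA$. For a temperature $\alpha>0$, define
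\begin{equation}
Q_h=r_h+\bar P_hV_{h+1},\qquad V_h(x)=\alpha\log\int e^{Q_h(x,a)/\alpha}\,d\lambda(a),
\label{eq:soft}
\end{equation}
starting from $Q_H=r_H$. The policy $\mu_q$ has density $e^{(Q_h(x,a)-V_h(x))/\alpha}$ with respect to $\lambda$. The prediction error of the ensemble is
\[
\delta_h(x,a)=\sum_Mq(M)\,\TV\big(P^M_h(\cdot|x,a),P_h(\cdot|x,a)\big).
\]
Fix any reference action $a^\circ\in\cA$. The next theorem is proved in Appendix~\ref{app:global}.

\begin{theorem}
\label{thm:global}
Assume (A1)--(A3). For every ensemble $q$ of admissible models and every $\alpha\in(0,1/m]$,
\begin{equation}
J^*-J(\mu_q)\ \le\ \underbrace{\kappa}_{\mathrm{(I)}}+\underbrace{3\alpha mH}_{\mathrm{(II)}}+\frac{1152\Lambda^2}{\alpha^2}\,\underbrace{\sum_{h<H}\E_{\mu_q}\big[\delta_h(x_h,a_h)+\delta_h(x_h,a^\circ)\big]}_{\mathrm{(III)}\,=\,L(q)},
\label{eq:global}
\end{equation}
where the expectation is over a trajectory of $\mu_q$ in the true system.
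\end{theorem}

Term \textbf{(I)} is where the curvature of the true latent dynamics enters, and it is not amplified. Term \textbf{(II)} is the bias caused by entropy regularization. Term \textbf{(III)} is a prediction loss on the states of the current policy only. By Pinsker's inequality, it is bounded by square-root KL losses of the type used in CARL. The ensemble need not contain the true system, and it may be arbitrarily wrong on the states of an optimal policy.

The proof moves the trajectory of $\mu_q$ a small step towards an optimal trajectory with the same noise, in the manner of displacement interpolation \citep{mccann}. Concavity makes this step gain a fixed fraction of the suboptimality, and smooth noise keeps the new states close in law to the old ones. The difficulty is that learned encoders may be discontinuous, so nearby states could receive unrelated actions. Here the form \eqref{eq:dyn} of the \emph{learned} dynamics matters. If a model treats two observations alike under $a^\circ$, it treats them alike under every action. Accuracy at one action thus makes $\mu_q$ smooth in the true state, which avoids an exponential dependence on $m$.

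\subsection{Online CARL}

Algorithm~\ref{alg} interleaves representation learning and control. It has no exploration bonus and never selects an optimistic model. \citet{dong} also replace optimism with online model learning, to find local optima in deterministic systems. Theorem~\ref{thm:global} lets us reach the global optimum in stochastic ones.

\begin{algorithm}[t]
\caption{Online CARL with a Model Ensemble}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} class $\cM$, temperature $\alpha$, action $a^\circ$, budget $N$. Let $q_1$ be uniform on $\cM$.
\FOR{$i=1,\dots,N$}
\STATE Compute $\mu_{q_i}$ from \eqref{eq:soft}. \hfill\# \emph{control}
\STATE Draw $h$ uniformly from $\{1,\dots,H-1\}$ and follow $\mu_{q_i}$ until $x_h$ is observed.
\STATE With probability $1/2$ take $a=a^\circ$; otherwise draw $a$ from $\mu_{q_i}$. Observe $x_{h+1}$.
\STATE Set $q_{i+1}(M)\propto q_i(M)\,p^M_h(x_{h+1}|x_h,a)^{1/2}$, where $p_h^M$ is the density of $P_h^M$ with respect to $\sum_{M'}P_h^{M'}$. \hfill\# \emph{representation learning}
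\ENDFOR
\STATE \textbf{Output:} $\hat\mu=\mu_{q_i}$ for a uniformly random $i\le N$.
\end{algorithmic}
\end{algorithm}

\begin{corollary}
\label{cor:online}
Assume (A1)--(A3), and let $\cM$ be a finite class of admissible models that contains the true system. There is an absolute constant $C$ such that, for every $\varepsilon\in(0,1]$, Algorithm~\ref{alg} with $\alpha=\varepsilon/(6mH)$ and
\[
N> C\,\Lambda^4m^4H^6\,\varepsilon^{-6}\log|\cM|
\]
returns a policy with $\E[J^*-J(\hat\mu)]\le\kappa+\varepsilon$.
\end{corollary}

The proof is in Appendix~\ref{app:online}. The bound does not involve the observation dimension, and it involves the latent dimension only through $\Lambda$ and $\log|\cM|$. Compared with \citet{mhammedi}, it does not need quadratic costs, Gaussian noise, or controllability. On the other hand, it needs a class of decoders as well as encoders, and we do not claim that \eqref{eq:soft} can be solved efficiently.

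\subsection{Offline CARL}

Call an algorithm \emph{offline} if it fixes all of its data-collection policies before seeing any data. Smooth noise does not rescue such algorithms, so interleaving is necessary in Corollary~\ref{cor:online}. The proof, in Appendix~\ref{app:offline}, adapts a construction of \citet{nemirovski}.

\begin{proposition}
\label{prop:offline}
For every $m$, there is a class of $4^m$ linear models with $H=2$ and $n=m$, each satisfying (A1)--(A3) with $\kappa=0$ and $\Lambda=80\sqrt m$, such that every offline algorithm with $N$ episodes has $\E[J^*-J(\hat\mu)]\ge\frac1{20}-Ne^{-m/256}$ in one of them.
\end{proposition}

\section{Conclusions}

We studied whether a latent space with linear dynamics and a convex cost makes control from rich observations learnable. In the worst case it does not, even when the latent problem is known and the model class contains the truth. With smooth noise, Lipschitz rewards, and such a class, interleaving likelihood-based representation learning with soft-optimal control needs only polynomially many episodes. Open questions include \textbf{1)} whether the lower bound survives for Lipschitz encoders and decoders, since ours are discontinuous, \textbf{2)} whether it survives for smooth, strongly convex costs or for controllable $(A,B)$, and \textbf{3)} whether the upper bound can be obtained without a decoder or with efficient computation.

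\section*{Broader Impact}

This work is theoretical. It cautions that a latent model can fit all the available data, have linear dynamics, and still hide a much better policy. It also gives conditions under which a small on-policy loss does indicate a good controller.

\appendix

\section{The Lower Bound}
\label{app:lower}

\paragraph{Dynamics and reward.} We use the actions, targets, and scores of Section~\ref{sec:lower}, so $m=1+256k^2$. Let $n=2mH$. We store a history $(w_1,a_1,\dots,a_{h-1},w_h)$ as
\[
s_h=\big((w_h,a_{h-1}),\dots,(w_2,a_1),(w_1,0),0,\dots,0\big)\in(\R^{2m})^H,
\]
and write $\mathcal S_h\subset[0,1]^n$ for the set of these vectors. The matrix $A$ shifts the blocks by one place, $B$ writes the action into the first block, and $\xi_h$ writes $w_{h+1}$ there. This gives property 1.

Equations \eqref{eq:gate} and \eqref{eq:track} define $v_{2k}$ on all of $\R^n$. They take minima of concave functions and subtract convex ones, so $v_{2k}$ is concave and piecewise linear. On $\mathcal S_H$, every gate of round $i$ is at least $\ell_{ij}\ge k-i+1$, and $|b-c|\le1$. By induction, for any starting value $v_0\ge k$,
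\begin{equation}
k-i\ \le\ v_{2i}\ \le\ v_0\qquad(0\le i\le k).
\label{eq:range}
\end{equation}
Take $v_0=2k$, and set $\bar r_H=\max\{0,v_{2k}/(2k)\}\in[0,1]$ and $\bar r_h=0$ for $h<H$. By \eqref{eq:range} and concavity, $\bar r_H=v_{2k}/(2k)$ on the convex hull of $\mathcal S_H$. The linear feedback $a_t=w_t$ makes every gate at least $2k$ and every tracking error zero, so it has return $1$. This gives property 2.

\paragraph{Encoders and decoders.} For $g>0$ and $\beta\in\{0,1\}$, define a map $T_{g,\beta}$ on $[0,1)$ as follows. Let $I_p=[pg,(p+1)g)$. For each integer $p\ge0$ with $p\equiv\beta\pmod 2$ and $(p+2)g\le1$, exchange $I_p$ and $I_{p+1}$ by translation. Fix all other points. For $g\le0$, let $T_{g,\beta}$ be the identity. Each $T_{g,\beta}$ is a bijection that preserves Lebesgue measure. For $g\ge0$ it moves no point by more than $g$. For $g>0$,
\begin{equation}
\{T_{g,0}(\bar c),\,T_{g,1}(\bar c)\}=\{\bar c-g,\ \bar c+g\}\qquad\text{whenever }g\le\bar c\le1-2g,
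\label{eq:sides}
\end{equation}
because such a $\bar c$ lies in an interval $I_p$ with $p\ge1$ and $(p+2)g\le1$.

A key $\theta$ consists of residues $\theta_{ij}\in\mathbb Z_{32k}$ and bits $\beta_i$, for $1\le i\le k$ and $0\le j<8k$. There are $(2(32k)^{8k})^k$ keys, and $\cM$ has one model for each. Given a key and a displayed history $(o_1,a_1,\dots,o_h)$, we define the true targets $w_t=\Psi_t(o_t)$ in order. Let $\bar v_t$ be the score of the displayed history, started at $\bar v_0=k$. Let $v_t$ be the score of the true history, started at $v_0=2k$, and let $g_t=v_t-\bar v_t$.
\begin{itemize}
\item For $t=2i-1$, call gate $j$ \emph{hidden} if $\ell_{ij}\ge\bar v_{2i-2}$. The map $\Psi_t$ cyclically shifts the $j$th basis vector by $\theta_{ij}$ places, for each hidden $j$.
\item For $t=2i$, the map $\Psi_t$ replaces the scalar component $\bar c$ by $T_{g_{2i-1},\beta_i}(\bar c)$.
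\end{itemize}
All other components are unchanged, and $\Psi_H$ is the identity. Each $\Psi_t$ is a bijection of $\cW$ that preserves the uniform distribution, and it is determined by the key and the steps before $t$. Hence the map $\Phi^\theta_h$ from displayed to true histories is a bijection of $\mathcal S_h$. We extend it to $\R^n$ by the identity.

Let $\cX=\R^n\times[0,1]$. The decoder sends $s$ to $\big((\Phi_h^\theta)^{-1}(s),\bar r_h(s)\big)$, and the encoder applies $\Phi^\theta_h$ to the first component. The known reward $r_H$ is the second component, and $r_h=0$ for $h<H$. This gives property 3.

\begin{lemma}
\label{lem:gap}
For every key and displayed history, $g_t\ge0$ for all $t$, and $g_{t-1}=0$ implies $g_t=0$. Moreover, each round $i$ has a hidden gate $j^*$, determined by $\bar v_{2i-2}$, such that
\[
g_{2i-1}\ \le\ \tfrac18+2k\,\langle u^{j^*}_{2i-1},e^{j^*}_{2i-1}\rangle,
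\]
where $e^{j^*}_{2i-1}$ is the true target of that gate.
\end{lemma}

\begin{proof}
We use induction on $t$, starting from $g_0=k$.

Let $t=2i-1$, and write $v\ge\bar v$ for the two scores before this step. Let $C$ be the minimum of the gates that are not hidden, with $C=\infty$ if there are none. It is the same for both histories. Let $C'$ be the minimum of the hidden gates for the true history. A hidden gate is at least $\bar v$ whatever its target is. Therefore $C'\ge\bar v$, and
\[
\bar v_t=\min\{\bar v,C\},\qquad v_t=\min\{v,C,C'\}.
\]
If $C\le\bar v$, both scores equal $C$. Otherwise $\bar v_t=\bar v\le v_t\le\min\{v,C'\}$. In both cases,
\[
0\le g_t\le\min\{g_{t-1},\ C'-\bar v\}.
\]
By \eqref{eq:range}, $\bar v\in[k-i+1,k]$. The levels descend from $k$ in steps of $(i-1)/(8k)<1/8$ and end one step above $k-i+1$. So gate $0$ is hidden, and the largest hidden index $j^*$ has $\ell_{ij^*}\le\bar v+1/8$. Bounding $C'$ by gate $j^*$ gives the displayed inequality of the lemma.

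Now let $t=2i$. With $c$ and $\bar c$ the true and displayed scalar targets,
\begin{equation}
g_{2i}=g_{2i-1}+|b_{2i}-\bar c|-|b_{2i}-c|.
\label{eq:gapstep}
\end{equation}
Since $|c-\bar c|\le g_{2i-1}$, we get $0\le g_{2i}\le2g_{2i-1}$.
\end{proof}

\begin{lemma}
\label{lem:close}
Let the key be uniform and let $o_1,\dots,o_H$ be i.i.d.\ uniform on $\cW$. Let each $a_t$ be a function of $(o_1,\dots,o_t)$ and a random variable $U$. If the key, the displayed targets, and $U$ are independent, then $\Pr(g_{2k}>0)\le e^{-k/16}$.
\end{lemma}

\begin{proof}
Fix a round $i$. Condition on $U$, on $o_1,\dots,o_{2i-1}$, and on the parts of the key that belong to earlier rounds. This determines $g_{2i-2}$, $j^*$, and $a_{2i-1}$. The shift $\theta_{ij^*}$ is still uniform, so $e^{j^*}_{2i-1}$ is a uniform basis vector. The inner product in Lemma~\ref{lem:gap} therefore has mean at most $1/(32k)$. By Markov's inequality, it is at most $1/(16k)$ with probability at least $1/2$, and then $g:=g_{2i-1}\le1/4$.

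Condition further on all shifts $\theta_{ij}$ of round $i$, and suppose that $g\le1/4$. If $g=0$, then $g_{2i}=0$. Otherwise, the scalar $\bar c$ in $o_{2i}$ lies in $[g,1-2g]$ with probability $1-3g\ge1/4$. Given $o_{2i}$, the action $b_{2i}$ is determined and $\beta_i$ is still uniform. By \eqref{eq:sides}, at least one value of $\beta_i$ gives $|b_{2i}-c|=|b_{2i}-\bar c|+g$. For this value, \eqref{eq:gapstep} gives $g_{2i}=0$.

Thus $g_{2i}=0$ with conditional probability at least $\frac12\cdot\frac14\cdot\frac12=\frac1{16}$. A zero gap stays zero, so $\Pr(g_{2i}>0)\le\frac{15}{16}\Pr(g_{2i-2}>0)$. Iterating proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Under any key, $w_t$ is uniform and independent of the past, and $\Psi_t$ is a measure-preserving bijection determined by the past. So $o_t$ is also uniform and independent of the past. We may therefore generate an episode by drawing i.i.d.\ displayed targets, showing the displayed history, and showing the reward $v_{2k}/(2k)$ at the end. Define a \emph{reference environment} that does the same but shows the reward $\bar v_{2k}/(2k)$. It does not depend on the key, and by \eqref{eq:range} its reward is at most $1/2$.

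Draw the key uniformly. Run the algorithm in the reference environment for $N$ episodes, and run its output policy for one more. Lemma~\ref{lem:close} applies to each of these episodes, with $U$ consisting of the earlier episodes and all internal randomness. Hence, except with probability $p\le(N+1)e^{-k/16}$, all $N+1$ episodes have $g_{2k}=0$.

On this event, the run in the true system with the same displayed targets and internal randomness is identical, by induction over episodes. In particular, its last episode has reward at most $1/2$. So $\E J(\hat\mu)\le\frac12(1-p)+p=\frac12+\frac p2$ on average over keys, and hence for at least one key.
\end{proof}

\section{From On-Policy Prediction to Global Optimality}
\label{app:global}

Write $\mu=\mu_q$, and let $\mu_h(a|x)$ be its density. By backward induction, $Q_h$ and $V_h$ take values in $[0,\sum_{t\ge h}\sup r_t]\subset[0,1]$. Set
\[
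\eta=\frac{\alpha}{24\Lambda^2}\le\frac1{24m},\qquad \delta^\circ_h(x)=\delta_h(x,a^\circ),\qquad \delta^\mu_h(x)=\int\delta_h(x,a)\mu_h(a|x)\,d\lambda(a).
\]

Fix any policy $\mu'$. We run three trajectories of the true system with the same $\omega$, and with independent randomness for their emissions and action choices. The first, $(x_h,a_h)$, follows $\mu$. The second, $(x'_h,a'_h)$, follows $\mu'$. The third, $(x^\eta_h,a^\eta_h)$, plays $a^\eta_h=(1-\eta)a_h+\eta a'_h$. The noise $\xi_h$ is independent of all variables up to step $h$, so each trajectory moves according to $P_h$. Let $J^\eta$ be the expected return of the third. By (A3),
\begin{equation}
J^\eta-J(\mu)\ \ge\ \eta\,\big(J(\mu')-J(\mu)-\kappa\big).
\label{eq:gain}
\end{equation}

Let $\mathcal G_h$ be generated by the three trajectories before step $h$, their states and observations at step $h$, and $a'_h$. Given $\mathcal G_h$, the action $a_h$ has density $\mu_h(\cdot|x_h)$. So $a^\eta_h$ has a conditional density $\pi_h$, supported on $(1-\eta)\cA+\eta a_h'\subset\cA$, with
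\begin{equation}
\pi_h\big((1-\eta)a+\eta a'_h\big)=(1-\eta)^{-m}\mu_h(a|x_h).
\label{eq:density}
\end{equation}

We start with an upper bound on the left side of \eqref{eq:gain}. It is an entropy-regularized form of the performance difference argument of \citet{kakade}.

\begin{lemma}
\label{lem:pd}
$J^\eta-J(\mu)\le2\alpha\eta mH+\sum_{h<H}\big(\E\,\delta_h(x_h^\eta,a_h^\eta)+\E\,\delta^\mu_h(x_h)\big)$.
\end{lemma}

\begin{proof}
By \eqref{eq:soft}, $r_H=V_H+\alpha\log\mu_H$, and for $h<H$,
\[
r_h=V_h+\alpha\log\mu_h-P_hV_{h+1}+(P_h-\bar P_h)V_{h+1}.
\]
The last term is at most $\delta_h$ in absolute value. Sum these identities along the third trajectory and along the first, and take expectations. In both cases the value terms telescope to $\E V_1(x_1)$. Subtracting gives
\[
J^\eta-J(\mu)\le\alpha\sum_{h\le H}\E\log\frac{\mu_h(a^\eta_h|x^\eta_h)}{\mu_h(a_h|x_h)}+\sum_{h<H}\big(\E\,\delta_h(x_h^\eta,a_h^\eta)+\E\,\delta^\mu_h(x_h)\big).
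\]
Given $\mathcal G_h$, the KL divergence from $\pi_h$ to $\mu_h(\cdot|x_h^\eta)$ is non-negative. Together with \eqref{eq:density}, this gives
\[
\E\log\mu_h(a_h^\eta|x_h^\eta)\le\E\log\pi_h(a^\eta_h)=\E\log\mu_h(a_h|x_h)+m\log\tfrac1{1-\eta}.
\]
Finally, $\log\frac1{1-\eta}\le2\eta$.
\end{proof}

Next we show that the critic is smooth in the true state wherever the ensemble is accurate at the reference action.

\begin{lemma}
\label{lem:smooth}
Let $h<H$. Almost surely, for all $a,a'\in\cA$ and $a^\eta=(1-\eta)a+\eta a'$,
\[
|Q_h(x^\eta_h,a^\eta)-Q_h(x_h,a)|\le3\eta\Lambda+\delta^\circ_h(x_h)+\delta^\circ_h(x^\eta_h).
\]
\end{lemma}

\begin{proof}
We drop the index $h$. Fix a model $M$ in the ensemble. Its decoder cannot increase total variation distance, and neither can its encoder, which inverts the decoder. So the distance between two of its observation kernels equals the distance between the corresponding latent laws:
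\[
\TV\big(P^M(\cdot|x^\eta,a),P^M(\cdot|x,a)\big)=\TV\big(f^M(E^M(x^\eta))+B^Ma+\xi^M,\ f^M(E^M(x))+B^Ma+\xi^M\big).
\]
By translation invariance this does not depend on $a$, so we may replace $a$ by $a^\circ$. Admissibility gives $\TV(P^M(\cdot|x^\eta,a^\eta),P^M(\cdot|x^\eta,a))\le\eta\Lambda$. Averaging over $M\sim q$ and using the triangle inequality,
\begin{align*}
\TV\big(\bar P(\cdot|x^\eta,a^\eta),\bar P(\cdot|x,a)\big)
&\le\eta\Lambda+\sum_Mq(M)\,\TV\big(P^M(\cdot|x^\eta,a^\circ),P^M(\cdot|x,a^\circ)\big)\\
&\le\eta\Lambda+\delta^\circ(x^\eta)+\delta^\circ(x)+\TV\big(P(\cdot|x^\eta,a^\circ),P(\cdot|x,a^\circ)\big).
\end{align*}
Apply (A1) to the action sequences of the first two trajectories, with both entries at step $h$ replaced by $a^\circ$. It bounds the last term by $\eta\Lambda$. Apply (A2) with those entries replaced by $a$ and $a'$. It gives $|r(x^\eta,a^\eta)-r(x,a)|\le\eta\Lambda$. Since $V_{h+1}\in[0,1]$, the lemma follows.
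\end{proof}

We can now transfer the prediction error from the third trajectory to the first.

\begin{lemma}
\label{lem:transfer}
For $h<H$, we have $\E\,\delta_h(x^\eta_h,a^\eta_h)\le6\,\E\,\delta^\mu_h(x_h)+\frac{48}\alpha\,\E\,\delta_h^\circ(x_h)+8\eta^2\Lambda^2$.
\end{lemma}

\begin{proof}
Call $x$ \emph{bad} if $\delta^\circ_h(x)>\alpha/16$. Suppose that neither $x_h$ nor $x_h^\eta$ is bad, which is an event in $\mathcal G_h$. Since $3\eta\Lambda\le\alpha/8$, the bound in Lemma~\ref{lem:smooth} is at most $\alpha/4$. The case $a'=a$ of that lemma also gives $|V_h(x_h^\eta)-V_h(x_h)|\le\alpha/4$. By \eqref{eq:density} and $(1-\eta)^m\ge23/24$,
\[
\pi_h\ \le\ (1-\eta)^{-m}e^{1/2}\,\mu_h(\cdot|x^\eta_h)\ \le\ 3\,\mu_h(\cdot|x_h^\eta).
\]
Since $\delta_h\le1$, it follows that
\begin{equation}
\E\,\delta_h(x^\eta_h,a^\eta_h)\le3\,\E\,\delta_h^\mu(x_h^\eta)+\Pr(x^\eta_h\text{ is bad})+\Pr(x_h\text{ is bad}).
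\label{eq:split}
\end{equation}

Condition on the three trajectories before step $h$. By (A1) at step $h-1$ and data processing, the conditional laws of $x_h^\eta$ and $x_h$ are within Hellinger distance $\eta\Lambda$. For $h=1$ they are equal. Any two densities satisfy $p'\le2p+2(\sqrt{p'}-\sqrt p)^2$. So, for every $\phi:\cX\to[0,1]$,
\[
\E\,\phi(x_h^\eta)\le2\,\E\,\phi(x_h)+2\eta^2\Lambda^2.
\]
Apply this to the first two terms of \eqref{eq:split}. The right side of \eqref{eq:split} is then at most $6\,\E\,\delta^\mu_h(x_h)+3\Pr(x_h\text{ is bad})+8\eta^2\Lambda^2$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Combine \eqref{eq:gain} with Lemmas~\ref{lem:pd} and~\ref{lem:transfer}, use $7\le48/\alpha$, and divide by $\eta$:
\[
J(\mu')-J(\mu)\le\kappa+2\alpha mH+8\eta\Lambda^2H+\frac{48}{\alpha\eta}L(q).
\]
Our choice of $\eta$ gives $8\eta\Lambda^2H=\alpha H/3$ and $48/(\alpha\eta)=1152\Lambda^2/\alpha^2$. Taking the supremum over $\mu'$ proves \eqref{eq:global}.
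\end{proof}

\section{Online CARL}
\label{app:online}

\begin{proof}[Proof of Corollary~\ref{cor:online}]
We use the standard analysis of tempered posteriors \citep{zhang}. Let $(h,x,a,x')$ be the transition used in iteration $i$, and let $p_h$ be the density of the true kernel. Define
\[
Z_i=\sum_Mq_i(M)\sqrt{\frac{p_h^M(x'|x,a)}{p_h(x'|x,a)}},\qquad Y_i=\sum_Mq_i(M)\,\Hel^2\big(P^M_h(\cdot|x,a),P_h(\cdot|x,a)\big).
\]
Integrating over $x'$ gives $\E[1-Z_i]=\frac12\E Y_i$. By the update rule, $\prod_{i\le N}Z_i$ is the average over $M\in\cM$ of the product of the $N$ square-root likelihood ratios of $M$. The true model contributes $1$ to this average, so $\prod_iZ_i\ge1/|\cM|$. Since $1-Z\le-\log Z$, we obtain $\sum_i\E Y_i\le2\log|\cM|$.

The sampling rule gives $L(q_i)=2(H-1)\,\E[\delta_h(x,a)\mid q_i]$, where $\delta_h$ is the error of $q_i$. Also $\delta_h(x,a)\le\sqrt{Y_i}$. By Jensen's inequality,
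\[
\frac1N\sum_{i\le N}\E L(q_i)\le2H\sqrt{2\log|\cM|/N}.
\]
Theorem~\ref{thm:global} with $\alpha=\varepsilon/(6mH)$ now gives
\[
\E[J^*-J(\hat\mu)]\le\kappa+\frac\varepsilon2+\frac{1152\cdot72\,\Lambda^2m^2H^3}{\varepsilon^2}\sqrt{\frac{2\log|\cM|}N}.
\]
The last term is at most $\varepsilon/2$ when $C=8(1152\cdot72)^2$.
\end{proof}

\paragraph{Perturbed linear systems.} We verify the value of $\Lambda$ stated in Section~\ref{sec:upper}. Suppose that the dynamics are linear and that $\bar r_h$ is $G$-Lipschitz. Suppose also that $\cA$ has diameter at most $\rho$, and that $\|s_h(\ba')-s_h(\ba)\|\le\rho$ for all $h,\ba,\ba'$. By linearity, $s_h(\ba^\eta)-s_h(\ba)$ and $y_h(\ba^\eta)-y_h(\ba)$ have norm at most $\eta\rho$. So (A2) holds with $2G\rho$.

Let $\xi_h$ be an arbitrary random vector plus an independent perturbation $\zeta$ with i.i.d.\ coordinates. Each coordinate is either $\mathcal N(0,\sigma^2)$, or has the density $\sigma^{-1}\cos^2(\pi t/(2\sigma))$ on $[-\sigma,\sigma]$. Let $\psi$ be the square root of the density of $\zeta$. By data processing, for every $v\in\R^n$,
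\[
\Hel(v+\xi_h,\xi_h)\le\|\psi(\cdot-v)-\psi\|_{L^2}\le\|\langle v,\nabla\psi\rangle\|_{L^2}.
\]
The partial derivatives of $\psi$ are orthogonal in $L^2$. Their norm is $1/(2\sigma)$ in the Gaussian case and $\pi/(2\sigma)$ in the bounded case. So (A1) holds with $2\rho/\sigma$.

If the rewards are concave on convex sets that contain all reachable state-action pairs, then $\kappa=0$. Unbounded noise requires the rewards to be clipped. Suppose that, with probability at least $1-p$ over $\omega$, every action sequence stays in such sets. On the remaining event, (A2) lets us take $K(\omega)=H\Lambda+1$. So $\kappa\le p(H\Lambda+1)$.

\section{Offline CARL}
\label{app:offline}

\begin{proof}[Proof of Proposition~\ref{prop:offline}]
Let $\cA$ be the Euclidean unit ball, $s_1=0$, and $s_2=a_1+\zeta$. Here $\zeta$ is the bounded perturbation of Appendix~\ref{app:online} with $\sigma=1/(20\sqrt m)$, so $\|\zeta\|\le1/20$. For $\theta_1,\theta_2\in\{\pm m^{-1/2}\}^m$, let
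\[
W(s)=\min\{\langle\theta_1,s\rangle,\ \langle\theta_2,s\rangle+\tfrac14\}.
\]
The only reward is $(W(s_2)+2)/4$, clipped to $[0,1]$. The observation shows the state and its reward. On reachable states $|W|\le21/20$, so the clipping is inactive. Appendix~\ref{app:online}, with $\rho=2$ and $G=1/4$, gives $\kappa=0$ and $\Lambda=80\sqrt m$.

Draw $\theta_1$ and $\theta_2$ independently and uniformly. The action $(\theta_1+\theta_2)/2$ gives $W\ge\frac12(1+\langle\theta_1,\theta_2\rangle)-\frac1{20}$, and the right side has mean $9/20$.

The $N$ states collected by an offline algorithm are independent of $(\theta_1,\theta_2)$ and have norm at most $2$. By Hoeffding's inequality, each satisfies $\langle\theta_1-\theta_2,s\rangle>1/4$ with probability at most $e^{-m/256}$. If none does, the data are the same as they would be with $W(s)$ replaced by $\langle\theta_1,s\rangle$. A policy computed from the latter data is independent of $\theta_2$, so it has $\E W\le\E\langle\theta_2,s_2\rangle+\frac14=\frac14$. The actual output therefore has $\E W\le\frac14+3Ne^{-m/256}$. Its average suboptimality is at least
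\[
\tfrac14\big(\tfrac9{20}-\tfrac14-3Ne^{-m/256}\big)\ \ge\ \tfrac1{20}-Ne^{-m/256},
\]
so this bound holds for at least one pair $(\theta_1,\theta_2)$.
\end{proof}

\end{document}
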